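# Regularized Newton steps for Kojima's function: a sharp scaling threshold for global convergence in quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer regularized Newton's method for Kojima's form of the optimality conditions by perturbing only the Newton matrix, and they proved local convergence. We ask whether a large perturbation makes the full-step method globally convergent. For feasible quadratic programs with positive definite Hessian $H$ and constraint matrix $A$, every sufficiently large constant parameter gives R-linear convergence from all starting points, without any constraint qualification. What "sufficiently large" means depends on $\|AH^{-1}A^{\mathsf T}\|$. The critical value of this norm is $L^*=2\pi/\xi\approx3.3148$, where $\xi=2\sin\xi>0$. Below $L^*$, a bound independent of the dimensions suffices. Above $L^*$, the worst-case bound grows exponentially with the number of constraints. Under LICQ, we also obtain full-step schemes which converge globally and quadratically.

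**Key words.** Kojima's function, regularized Newton methods, quadratic programs, global convergence, cycling, scaling of constraints.

**AMS classification.** 90C20, 90C33, 49M15, 65K05.

## 1 Introduction

This paper deals with the quadratic program

$$\min\ \tfrac12x^{\mathsf T}Hx+h^{\mathsf T}x\quad\text{subject to}\quad g(x):=Ax-r\le0,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

where $H$ is symmetric and positive definite and the feasible set is nonempty. Its KKT points correspond to the zeros $z=(x,y)$ of *Kojima's function* [10],

$$\Phi(x,y)=\big(Hx+h+A^{\mathsf T}y^+,\ \ g(x)-y^-\big),\qquad y_i^+=\max\{0,y_i\},\quad y_i^-=\min\{0,y_i\}.$$

Given $z$, choose any index set $P$ with $\{i:y_i>0\}\subset P\subset\{i:y_i\ge0\}$, and let $D$ be the diagonal projector onto the coordinates in $P$. The *regularized Newton step* with parameter $t>0$ leads to the solution $z'$ of

$$\begin{pmatrix}H&A^{\mathsf T}D\\ A&-(I-D)-tD\end{pmatrix}(z'-z)=-\Phi(z).\tag{1.2}$$

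This is the step of the scheme ALG1 of Klatte and Kummer [9, (5.19)], with equal parameters $t_i=t$ and any of their derivatives 3, 4, 5 of the absolute value. They introduced the perturbation to keep the Newton equation solvable far from a solution. Near a regular solution, they showed that quadratic convergence survives if $t\le C\|\Phi(z)\|$.

That result says how large $t$ may be. We ask how large $t$ has to be in order that the full steps (1.2) converge from every starting point.

For $t=0$, one obtains the primal-dual active set method [8]. It can cycle [3, 4], and convergence theorems for the unmodified method and its relatives impose sign or norm conditions on the data, cf. [2, 8, 14]. For $t>0$, the equations belonging to $P$ are those of stabilized SQP, which has been analyzed locally [6, 16] and globalized by means of merit functions [7]. Other regularized semismooth Newton methods rely on projection steps [17] or acceptance tests [1]. In smooth convex minimization, however, a sufficiently large regularization is enough, and its size does not depend on the dimension [5, 13]. We know of no corresponding result for (1.2).

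The answer is governed by

$$M:=AH^{-1}A^{\mathsf T}\qquad\text{and}\qquad L^*:=\frac{2\pi}{\xi}\approx3.3148,$$

where $\xi\approx1.8955$ is the positive root of $\xi=2\sin\xi$. Norms are Euclidean or spectral unless marked otherwise. Let $t^*(m,L)$ be the infimum of all $\tau>0$ with the following property: for each problem (1.1) with $m$ constraints and $\|M\|\le L$, and each constant $t\ge\tau$, every sequence generated by (1.2) converges to a zero of $\Phi$. We shall prove that $t^*(m,L)$ is always finite and that

$$\begin{array}{ll}\sup_m t^*(m,L)<\infty&\text{if }L<L^*,\\[2pt] \log t^*(m,L)=\Theta(m)\quad(m\to\infty)&\text{if }L>L^*.\end{array}\tag{1.3}$$

The matrix $M$ may be singular. Multiplying $g$ by $s>0$ multiplies $M$ by $s^2$, so every problem (1.1) can be scaled into the first case.

In section 2, we rewrite the step in dual variables and derive four elementary inequalities. Section 3 contains the upper bounds for (1.3). In section 4, we construct divergent and periodic sequences for every $L>L^*$. Section 5 returns to parameters that vanish with the residual.

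## 2 The Newton step in dual variables

Put $q=r+AH^{-1}h$, $\|v\|_M^2=\langle v,Mv\rangle$ and

$$\varphi(\mu)=\tfrac12\|\mu\|_M^2+\langle q,\mu\rangle .$$

By duality, $\varphi$ attains its minimum $\varphi^*$ on $\mathbb R^m_+$, and the minimizers are the Lagrange multipliers of (1.1). Since $\Phi$ is piecewise affine, the upper Lipschitz property of polyhedral multifunctions [15] gives $\epsilon_\Phi,K_\Phi>0$ such that

$$\operatorname{dist}(z,\Phi^{-1}(0))\le K_\Phi\|\Phi(z)\|\qquad\text{whenever }\|\Phi(z)\|\le\epsilon_\Phi.\tag{2.1}$$

Let $P_k$ and $D_k$ belong to the step from $z^{k-1}$ to $z^k=(x^k,y^k)$, and set

$$\mu^k=(y^k)^+,\qquad\lambda^k=D_ky^k,\qquad w^k=-g(x^k).$$

Because $D_ky^{k-1}=\mu^{k-1}$, equation (1.2) is equivalent to

$$\begin{array}{ll}x^k=-H^{-1}(h+A^{\mathsf T}\lambda^k),&w^k=M\lambda^k+q,\\[3pt] y_i^k=\mu_i^{k-1}-w_i^k/t\quad(i\in P_k),\qquad&y_i^k=-w_i^k\quad(i\notin P_k).\end{array}\tag{2.2}$$

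The principal submatrices of $M+tI$ are positive definite. Hence the step is well defined, and it does not depend on $x^{k-1}$. For $k\ge1$ we introduce

$$a^k=(-\lambda^k)^+,\qquad b^k=(I-D_k)\mu^k,\qquad e^k=D_k\mu^k-\mu^{k-1}.$$

Here $a^k$ is the overshoot of the multipliers which leave $P_k$, $b^k$ contains the values of the entering ones, and $e^k$ is the change inside $P_k$. The vectors $a^k,e^k$ are supported in $P_k$, and $b^k$ is supported outside $P_k$. We have

$$\mu^k=\lambda^k+a^k+b^k=\mu^{k-1}+e^k+b^k,\qquad D_kw^k=t(a^k-e^k),\tag{2.3}$$

$$\Phi(z^k)=\big(A^{\mathsf T}(a^k+b^k),\ \ t(e^k-a^k)+a^k+b^k\big),\tag{2.4}$$

and, for $k\ge2$,

$$w^k-w^{k-1}=M(b^{k-1}+d^k),\qquad d^k:=e^k+a^{k-1}-a^k.\tag{2.5}$$

By (2.2), the parameter $t$ damps the changes inside $P_k$ but not the entering values $b^k$. This is the source of the threshold.

**Lemma 1** *Let $t$ be constant. Then (i) holds for $k\ge1$, and (ii)–(iv) hold for $k\ge2$.*

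(i) $\varphi(\mu^k)-\varphi(\mu^{k-1})\le-t\|e^k\|^2-\|b^k\|^2+\frac12\|a^k+b^k\|_M^2$.

(ii) $\|b^k\|^2\le-\langle b^k,M(b^{k-1}+d^k)\rangle$.

(iii) $t\|a^k\|^2\le t\|a^k\|\,\|e^{k-1}\|+\langle a^k,M(b^{k-1}+d^k)\rangle$.

(iv) *If $b_i^k>0$, then $b_i^{k-1}=0$ and $\sum_{l=j}^{k-1}b_i^l\le\sum_{l=j}^{k-1}|e_i^l|$ for $1\le j<k$.*

**Proof.** (i) Expanding $\varphi$ at $\lambda^k$, we see that the left-hand side equals

$$\langle w^k,e^k+b^k\rangle+\tfrac12\|a^k+b^k\|_M^2-\tfrac12\|a^k-e^k\|_M^2 .$$

By (2.2), $\langle w^k,b^k\rangle=-\|b^k\|^2$. If $a_i^k>0$, then $e_i^k=-\mu_i^{k-1}\le0$. Thus $\langle w^k,e^k\rangle=t\langle a^k-e^k,e^k\rangle\le-t\|e^k\|^2$.

(ii) If $b_i^k>0$, then $i\notin P_k$ and $y_i^{k-1}\le0$. Both cases of (2.2) then give $w_i^{k-1}\ge0$. So $\|b^k\|^2\le\langle b^k,w^{k-1}-w^k\rangle$, and (2.5) applies.

(iii) If $a_i^k>0$, then $ta_i^k\le w_i^k$ and $y_i^{k-1}\ge0$. The latter yields $w_i^{k-1}=-te_i^{k-1}$ if $i\in P_{k-1}$, and $w_i^{k-1}\le0$ otherwise. Now use (2.5) again.

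(iv) We have $0\le b_i^{k-1}\le\mu_i^{k-1}=0$ and $\mu_i^{k-1}=\mu_i^{j-1}+\sum_{l=j}^{k-1}(b_i^l+e_i^l)$, where $\mu_i^{j-1}\ge0$. □

Statement (i) concerns a single step, so it remains true for varying parameters.

All our examples will have the form

$$\min\ \tfrac12x^{\mathsf T}Mx\quad\text{subject to}\quad Mx\le0\tag{2.6}$$

with a symmetric positive definite circulant matrix $M$. Then $AH^{-1}A^{\mathsf T}=M$ and $q=0$. The linear independence constraint qualification (LICQ) holds, and the origin is the only zero of $\Phi$. With $t=0$, it is reached in one step from every point. If $y$ has no zero component, the step (1.2) is positively homogeneous and commutes with the cyclic shift $(Sy)_j=y_{j+1}$.

**Example 1** Let $M=20I+32vv^{\mathsf T}$ with $v=(1,-1,1,-1)^{\mathsf T}$, and take $t=4$ and $y^0=(32,4,2,-1)$. Then (2.2) is solved by

$$\lambda^1=(4,2,-1,0),\qquad w^1=(112,8,12,-32),\qquad y^1=(4,2,-1,32)=Sy^0 .$$

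We obtain a cycle of length four on which $\|\Phi\|$ is constant. For any $C>0$, a positive multiple of this cycle satisfies $C\|\Phi\|=4$. Hence the rule $t=C\|\Phi(z)\|$ has a cycle for every choice of $C$.

## 3 Convergence for constant parameters

Put $c=-\cos\xi$. From $1.89<\xi<1.896$ one gets

$$0.3<c<0.32,\qquad\sin\xi>0.945,\qquad L^*<\tfrac{10}3 .\tag{3.1}$$

### 3.1 An estimate for the entering multipliers

Fix $1\le K\le K'$. Let $\mathcal A^2,\mathcal B^2,\mathcal E^2$ be the sums of $\|a^k\|^2,\|b^k\|^2,\|e^k\|^2$ over $K\le k\le K'$, and put

$$S_0=\sum_{k=K}^{K'}\langle b^k,Mb^k\rangle,\qquad S_1=\sum_{k=K+1}^{K'}\langle b^k,Mb^{k-1}\rangle .$$

By Lemma 1(iv), the vectors $b^k$ are almost orthogonal when the $e^k$ are small. We exploit this by a Fourier transform in the iteration index, a device familiar from integral quadratic constraints, cf. [11].

**Lemma 2** *If $\|M\|\le L$, then*

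$$cS_0-S_1\le(1+2c)\frac L{L^*}\,\mathcal B^2+\frac{2\pi}3L\,\mathcal B\mathcal E .$$

**Proof.** Let $\hat b(\omega)=\sum_{k=K}^{K'}b^k\exp(\mathrm ik\omega)$, and let $\chi_j$ be the Fourier coefficients of $(c-\cos\omega)^+$. Since the spectrum of $M$ lies in $[0,L]$,

$$\begin{aligned}cS_0-S_1&=\frac1{2\pi}\int_{-\pi}^\pi(c-\cos\omega)\,\hat b^*M\hat b\,d\omega\ \le\ \frac L{2\pi}\int_{-\pi}^\pi(c-\cos\omega)^+\|\hat b\|^2\,d\omega\\&=L\chi_0\mathcal B^2+2L\sum_{k=K}^{K'}\sum_{j=1}^{k-K}\chi_j\langle b^k,b^{k-j}\rangle .\end{aligned}$$

Put $\alpha=\pi-\xi$, so that $\cos\alpha=c$. Then

$$\chi_0=\frac1\pi\int_\alpha^\pi(c-\cos\omega)\,d\omega=\frac{c\,\xi+\sin\xi}\pi=\frac{1+2c}{L^*}.$$

For $j\ge1$, two integrations by parts give

$$|\chi_j|=\frac1{\pi j}\Big|\int_\alpha^\pi\sin\omega\,\sin j\omega\,d\omega\Big|\le\frac1{\pi j^2}\Big(\sin\alpha+\int_\alpha^\pi|\cos\omega|\,d\omega\Big)=\frac2{\pi j^2}.$$

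The weights $j^{-2}$ decrease. So Lemma 1(iv) and summation by parts yield

$$\sum_{j=1}^{k-K}j^{-2}b_i^{k-j}\le\sum_{j=1}^{k-K}j^{-2}|e_i^{k-j}|\qquad\text{whenever }b_i^k>0 .$$

Multiply by $b_i^k$, sum over $i$ and $k$, and apply the Cauchy–Schwarz inequality. As all $b^k$ are nonnegative, the double sum above is at most $\frac2\pi\cdot\frac{\pi^2}6\,\mathcal B\mathcal E$. □

### 3.2 The convergence theorem

**Theorem 1 (Global convergence).** *Let $\|M\|\le L$ in problem (1.1), and let the constant parameter $t$ satisfy one of the conditions*

$$\begin{array}{lll}\text{(a)}&0<L\le1,&t\ge2L,\\[2pt] \text{(b)}&1<L<L^*,\quad&t\ge40L^2/(L^*-L),\\[2pt] \text{(c)}&L\ge2,&t\ge80\,L\,m^3(L/2)^{2m}.\end{array}$$

*Then, for every starting point and every admissible choice of the sets $P_k$, the iterates of (1.2) converge R-linearly to a zero of $\Phi$.*

**Proof.** Put $\theta=L/t$ and

$$\sigma_k^2=\|a^k\|^2+\|b^k\|^2+\|e^k\|^2,\qquad\Sigma^2=\mathcal A^2+\mathcal B^2+\mathcal E^2,\qquad\delta^2=\sigma_K^2+\varphi(\mu^K)-\varphi^* .$$

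All constants below are independent of $K$ and $K'$. We write $X\preceq Y$ if $X\le Y+\text{const}\cdot\delta(\delta+\Sigma)$. The main step is to show $\Sigma^2\preceq0$.

Summing the inequalities (i) and (ii) of Lemma 1 over $K<k\le K'$ gives

$$t\mathcal E^2+\mathcal B^2\preceq\tfrac12\sum_{k=K}^{K'}\|a^k+b^k\|_M^2,\tag{3.2}$$

$$\mathcal B^2\preceq-S_1+L\mathcal B(\mathcal E+2\mathcal A).\tag{3.3}$$

In (iii), we have $\langle a^k,M(a^{k-1}-a^k)\rangle\le\frac12\|a^{k-1}\|_M^2-\frac12\|a^k\|_M^2$, and these terms telescope. Hence $\mathcal A^2\le\mathcal A\,(\mathcal E+\theta\mathcal B+\theta\mathcal E)+O(\delta^2)$, which implies

$$\mathcal A\le(1+\theta)\mathcal E+\theta\mathcal B+O(\delta).\tag{3.4}$$

Since $a^k\perp b^k$, inequality (3.2) yields in particular

$$\frac2\theta\,\mathcal E^2+\frac2L\,\mathcal B^2\preceq\mathcal A^2+\mathcal B^2.\tag{3.5}$$

*Case (a).* Here $\theta\le\frac12$. By (3.4) and (3.5),

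$$4\mathcal E^2+\mathcal B^2\preceq\big(\tfrac32\mathcal E+\tfrac12\mathcal B\big)^2\le\tfrac{13}{16}\,(4\mathcal E^2+\mathcal B^2).$$

Together with (3.4), this gives $\Sigma^2\preceq0$.

*Case (b).* The right-hand side of (3.2) is at most $\frac12S_0+L\mathcal A\mathcal B+\frac L2\mathcal A^2$. Add $2c$ times (3.2) to (3.3), apply Lemma 2 and divide by $L$:

$$(1+2c)\Big(\frac1L-\frac1{L^*}\Big)\mathcal B^2+\frac{2c}\theta\,\mathcal E^2\preceq\Big(1+\frac{2\pi}3\Big)\mathcal B\mathcal E+(2+2c)\mathcal A\mathcal B+c\mathcal A^2 .$$

The assumption on $t$ and (3.1) ensure $\theta<0.06$ and $1/L-1/L^*\ge12\theta$. So the left-hand side is at least $19.2\,\theta\mathcal B^2+0.6\,\theta^{-1}\mathcal E^2$. By (3.4), the right-hand side is $\preceq2.7\,\theta\mathcal B^2+6\,\mathcal B\mathcal E+0.4\,\mathcal E^2$. Consequently,

$$16.5\,\theta\,\mathcal B^2-6\,\mathcal B\mathcal E+0.57\,\theta^{-1}\mathcal E^2\preceq0 .$$

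This quadratic form is positive definite because $16.5\cdot0.57>9$. Again $\Sigma^2\preceq0$.

*Case (c).* Put $\ell=L/2\ge1$ and $\Gamma=4m^{3/2}\ell^m$, so that $\theta\le1/(5\Gamma^2)$. Since $b^k\perp b^{k-1}$ and $\|M-\ell I\|\le\ell$, Lemma 1(ii) gives

$$\|b^k\|\le\ell\,\|b^{k-1}\|+2\ell\,\|d^k\|.\tag{3.6}$$

Let $k\ge K+m$. Either one of the $m+1$ vectors $b^{k-m},\dots,b^k$ vanishes, or two of them have a largest component at the same index. In the second case we apply Lemma 1(iv) to this index. In both cases there is some $l\in[k-m,k]$ with

$$\|b^l\|\le\sqrt m\sum_{j=k-m}^{k-1}\|e^j\| .$$

Iterate (3.6) from $l$ to $k$; for $k<K+m$, iterate it from $K$ to $k$. At most $m$ steps are involved. Taking the Euclidean norm with respect to $k$, we obtain

$$\mathcal B\le\ell^m\big(m^{3/2}\mathcal E+2m(\mathcal E+2\mathcal A)\big)+O(\delta)\le\Gamma(\mathcal E+\mathcal A)+O(\delta).$$

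With (3.4) and $\theta\Gamma\le\frac1{20}$, it follows that $\mathcal B\le3\Gamma\mathcal E+O(\delta)$ and $\mathcal A\le2\mathcal E+O(\delta)$. Now (3.5) gives $10\Gamma^2\mathcal E^2\preceq(4+9\Gamma^2)\mathcal E^2$. Since $\Gamma\ge4$, we have $\mathcal E^2\preceq0$ and thus $\Sigma^2\preceq0$.

*Rate of convergence.* In each case, $\Sigma\le\text{const}\cdot\delta$. Letting $K'\to\infty$ gives

$$T_K:=\sum_{k\ge K}\sigma_k^2\le\text{const}\,\big(\sigma_K^2+\varphi(\mu^K)-\varphi^*\big).\tag{3.7}$$

We finish by an error bound argument as in [12]. By (3.7), $\sigma_k\to0$, and by (2.4), $\Phi(z^k)=O(\sigma_k)$. For large $k$, (2.1) provides a Lagrange multiplier $\bar\mu^k$ with $\mu^k-\bar\mu^k=O(\sigma_k)$. Further,

$$\nabla\varphi(\mu^k)=w^k+M(a^k+b^k)=-(y^k)^-+O(\sigma_k),\qquad\langle-(y^k)^-,\,\mu^k-\bar\mu^k\rangle\le0 .$$

Convexity therefore gives $\varphi(\mu^k)-\varphi^*\le\langle\nabla\varphi(\mu^k),\mu^k-\bar\mu^k\rangle\le\text{const}\cdot\sigma_k^2$. So (3.7) becomes $T_K\le\text{const}\,(T_K-T_{K+1})$ for large $K$, and $\sigma_k\to0$ R-linearly.

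By (2.2)–(2.4), the sequences $\mu^k$, $\lambda^k$, $x^k$ and $(y^k)^-=g(x^k)+O(\sigma_k)$ converge R-linearly. The limit of $z^k$ is a zero of $\Phi$. □

## 4 Divergence and cycles above the threshold

Throughout this section, $L>L^*$ is fixed. As in Example 1, we look for problems (2.6) in which one step maps $y$ to a multiple of $Sy$. For unregularized Newton steps, examples with cyclic symmetry were used in [3].

### 4.1 Choice of the matrix

The proof of Lemma 2 suggests a circulant matrix whose eigenvalues are close to zero for frequencies $|\omega|<\pi-\xi$ and maximal for the others. We need a banded approximation of it. For a cosine series $p(\omega)=p_0+2\sum_{l\ge1}p_l\cos l\omega$, write

$$R_i(\eta)=\sum_{l\ge i}p_l\,\eta^l,\qquad Q_i(\eta)=\sum_{j\ge i}R_j(\eta)\qquad(i\ge1).$$

**Lemma 3** *There is a cosine polynomial $p$ such that*

$$0<\min p,\qquad\max p<-L\,R_1(1),\qquad\sup_{i\ge3}Q_i(1)<Q_2(1).\tag{4.1}$$

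**Proof.** Let $0<\alpha<\pi$, $0<s<1$ and $\zeta=\exp(\mathrm i\alpha)$. We first take the infinite series with

$$p_0=\pi-\alpha,\qquad p_l=-s^l\,\frac{\sin l\alpha}l .$$

It is the Poisson integral of the function that equals $\pi$ for $\alpha<|\omega|\le\pi$ and $0$ elsewhere. Hence $0<\min p\le\max p<\pi$. Omitting the argument $\eta=1$ and summing geometric series, we find

$$R_i=-\operatorname{Im}\int_0^s\frac{\zeta^i\,u^{i-1}}{1-u\zeta}\,du,\qquad Q_i=-\operatorname{Im}\int_0^s\frac{\zeta^i\,u^{i-1}}{(1-u\zeta)^2}\,du .$$

Because $|1-u\zeta|^2\ge2u(1-\cos\alpha)$,

$$|Q_i|\le\frac1{6(1-\cos\alpha)}\qquad\text{for all }i\ge4.\tag{4.2}$$

As $s\to1$, we have

$$R_1\to-\frac{\pi-\alpha}2,\qquad Q_2-Q_3=R_2\to\sin\alpha-\frac{\pi-\alpha}2,$$

$$Q_2=Q_1-R_1\to\frac{\pi-\alpha}2-\frac{\sin\alpha}{2(1-\cos\alpha)} .$$

At $\alpha=\pi-\xi$, the last limit equals $\frac{(1-2c)\sin\xi}{2(1-c)}$. It exceeds the bound in (4.2), since $(1-2c)\sin\xi>0.36\cdot0.945>\frac13$.

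Now choose $\alpha$ slightly larger than $\pi-\xi$. This strict inequality persists, the limit of $R_2$ becomes positive, and $\pi<L(\pi-\alpha)/2$ holds because $L>L^*$. Thus (4.1) is true for some $s<1$.

Finally, truncation after the index $W$ changes $p(\omega)$, $R_1$ and every $Q_i$ by at most $2\sum_{l>W}s^l$. So (4.1) is preserved if $W$ is large. □

Fix such a polynomial of degree $W$, and put $F(\eta)=\sum_{|l|\le W}p_{|l|}\eta^l$. Note that $F(1)=p(0)>0$ and $Q_i=0$ for $i>W$. By continuity, there are $0<\kappa_1<\kappa_2$ and $\eta_0\in(\kappa_1/\kappa_2,1)$ such that all $\eta\in[\eta_0,1]$ satisfy

$$F(\eta)>0,\qquad\max p<-L\,R_1(\eta),\qquad\max_{i\ge3}Q_i(\eta)<\kappa_1<\kappa_2<Q_2(\eta).\tag{4.3}$$

### 4.2 Rotating iterates

**Lemma 4** *There is $\varepsilon_0>0$ with the following property. Let $m\ge2W+2$, $\eta\in[\eta_0,1]$, $\kappa\in[\kappa_1,\kappa_2]$ and $\varepsilon:=\eta^m/\kappa\le\varepsilon_0$. Then there are a problem (2.6) with $m$ constraints and $\|M\|<L$, a parameter $t>0$, and a vector $y$ without zero components such that (1.2) maps $y$ to $\rho Sy$, where*

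$$\frac1\rho=\eta\,\big(1+\varepsilon F(\eta)\big),\qquad t=\kappa\,\eta^{-m}\Big(\frac1{|R_1(\eta)|}+O(\varepsilon)\Big).\tag{4.4}$$

*The $O$-term is uniform in $m,\eta,\kappa$, and $t$ depends continuously on $\kappa$.*

**Proof.** Number the coordinates by $0,\dots,m-1$, modulo $m$, and define

$$(M^0\lambda)_j=\sum_{|l|\le W}p_{|l|}\,\lambda_{j+l}.$$

The matrix $M^0$ is symmetric and circulant, and its eigenvalues are values of $p$. Put $\gamma=1+\varepsilon F(\eta)$ and $\rho=1/(\gamma\eta)$. For an unknown vector $v=(v_0,\dots,v_{m-2})$, set $u_{-1}=1$, $u_j=1+v_0+\dots+v_j$, and

$$\lambda_j=\eta^ju_j,\qquad\mu_j=\gamma\,\eta^ju_{j-1}\qquad(0\le j\le m-2),\qquad\lambda_{m-1}=0 .$$

Then $\lambda_{j-1}=\rho\mu_j$ for $1\le j\le m-2$. We want to solve

$$\lambda_j+\varepsilon(M^0\lambda)_j=\mu_j\qquad(0\le j\le m-2),\tag{4.5}$$

or, after division by $\eta^j$,

$$\gamma v_j=\varepsilon F(\eta)u_j-\varepsilon\,\eta^{-j}(M^0\lambda)_j.\tag{4.6}$$

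*Solution of (4.6).* The summands of $(M^0\lambda)_j$ with $j+l\ge m$ contribute to the right-hand side the amount

$$-\frac1\kappa\sum_{l=m-j}^Wp_l\,\eta^l\,u_{j+l-m}=:v_j^0-(Nv)_j,\qquad v_j^0=-\frac{R_{m-j}(\eta)}\kappa .$$

The linear map $N$ uses only the components of $v$ with index below $W$. Both $v^0$ and the range of $N$ are supported in $j\ge m-W$. Hence $N^2=0$ and $Nv^0=0$. Moreover, $N$ and $v^0$ are uniformly bounded in the sum norm $\|\cdot\|_1$.

For $W\le j\le m-2-W$, the right-hand side of (4.6) equals

$$\varepsilon\sum_{|l|\le W}p_{|l|}\,\eta^l\,(u_j-u_{j+l}),$$

and the absolute values of these terms sum to $O(\varepsilon)\|v\|_1$. For each of the other $2W$ indices, the part not contained in $v^0-Nv$ is $O(\varepsilon)(1+\|v\|_1)$. Since also $\gamma=1+O(\varepsilon)$, system (4.6) has the form

$$(I+N)v=v^0+\varepsilon\,T(v),$$

where $T$ is affine and $\|T(v)\|_1\le\text{const}\,(1+\|v\|_1)$ uniformly. As $(I+N)^{-1}=I-N$, there is a unique solution for small $\varepsilon$. It depends continuously on $\kappa$ and satisfies $\|v-v^0\|_1=O(\varepsilon)$. Thus

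$$u_j=1-\frac{Q_{m-j}(\eta)}\kappa+O(\varepsilon).$$

By (4.3) and compactness, $u_0,\dots,u_{m-3}>0>u_{m-2}$ if $\varepsilon_0$ is small.

*The last coordinate.* We have $u_j=1+O(\varepsilon)$ for $j<W$, and $\lambda_j=O(\varepsilon)$ for $j\ge m-1-W$. Therefore $\eta\,(M^0\lambda)_{m-1}=R_1(\eta)+O(\varepsilon)$. Define

$$\vartheta=-\frac1{\eta\,(M^0\lambda)_{m-1}}=\frac1{|R_1(\eta)|}+O(\varepsilon),\qquad M=\vartheta M^0,\qquad t=\frac\vartheta\varepsilon .$$

For small $\varepsilon_0$, the matrix $M$ is positive definite, and $\|M\|<L$ by (4.3). Now take

$$y=(\mu_0,\dots,\mu_{m-2},\ \lambda_{m-2}/\rho).$$

Its last component is negative and all others are positive, so $P=\{0,\dots,m-2\}$. By (4.5) and (2.2), the next iterate satisfies

$$y'_j=\lambda_j=\rho\,y_{j+1}\quad(j\le m-2),\qquad y'_{m-1}=-(M\lambda)_{m-1}=1/\eta=\rho\,y_0 .$$

Hence $y'=\rho Sy$. □

**Theorem 2 (Sharpness of $L^*$).** *Let $L>L^*$.*

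(i) *For every sufficiently large constant $t$, there is a problem (2.6) with $\|M\|<L$ and $m=O(\log t)$ such that the iterates of (1.2) are unbounded for certain starting points arbitrarily close to the solution. Moreover, $t^*(m,L)\ge c_0\,\eta_0^{-m}$ for all large $m$. Here $c_0>0$, $\eta_0\in(0,1)$ and the $O$-constant depend only on $L$.*

(ii) *There are a problem (2.6) with $\|M\|<L$ and a number $\bar t>0$ such that, for all $C>0$ and all $\tau\in[\bar t,\infty]$, the iteration with*

$$t=\min\{\tau,\ C\|\Phi(z)\|\}\tag{4.7}$$

*has a cycle which does not contain the solution.*

**Proof.** (i) Take $\eta=\eta_0$. For all large $m$, Lemma 4 applies to every $\kappa\in[\kappa_1,\kappa_2]$ and gives $\rho>1$. Starting with the dual vector $sy$, where $s>0$, and any $x^0$, we get $y^k=s\rho^kS^ky$. This sequence is unbounded.

Denote the parameter in (4.4) by $t_m(\kappa)$. Then $t^*(m,L)\ge t_m(\kappa_1)\ge c_0\eta_0^{-m}$. Further,

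$$\frac{t_{m+1}(\kappa_1)}{t_m(\kappa_2)}\to\frac{\kappa_1}{\eta_0\kappa_2}<1 .$$

So the intervals $t_m([\kappa_1,\kappa_2])$ overlap and cover all large $t$, with $m=O(\log t)$.

(ii) Take $\kappa=\kappa_1$. By (4.4), $\rho=1$ means

$$\frac1\eta-1=\frac{\eta^mF(\eta)}{\kappa_1}.$$

At $\eta=1$ the left-hand side is the smaller one. At $\eta=1-m^{-1/2}$ it is the larger one if $m$ is large. Hence there are roots $\eta_m\to1$, and the associated values $\varepsilon=(1/\eta_m-1)/F(\eta_m)$ tend to zero.

For one large $m$, Lemma 4 thus yields a problem, a parameter $\bar t$ and a sequence with $z^{k+1}=(Sx^k,Sy^k)$ for $k\ge1$. On this cycle, $\|\Phi\|$ is a positive constant. Given $C$, multiply the cycle by the positive factor which makes $C\|\Phi\|=\bar t$. Then (4.7) selects $\bar t$ in every step. □

Theorems 1 and 2(i) together prove (1.3).

**Remark 1**

1. The radius of convergence in [9, Theorem 1] shrinks like $1/C$ for large $C$. The distance from the solution to the cycles in (ii) is proportional to $1/C$, so this order cannot be improved in general.
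2. The starting points in Theorem 2 are special. We do not claim that the method fails on a set of positive measure.

## 5 Parameters which vanish with the residual

Suppose now that LICQ holds at the solution of (1.1). Then $\Phi$ has a unique zero $z^*=(x^*,y^*)$. The iteration stops if it reaches $z^*$. The local quadratic rate in the next theorem is that of [9, Corollary 1]; the new assertion is convergence from every starting point.

**Theorem 3 (Global and quadratic convergence).** *Let LICQ hold at the solution of (1.1).*

(i) *Let $\|M\|\le1$ and $2\le\tau<\infty$. Then there is $C_0$, depending on the problem and on $\tau$, such that for each $C\ge C_0$ the iteration with rule (4.7) converges Q-quadratically to $z^*$ from every starting point.*

(ii) *Let $\tau$ be any parameter admitted by Theorem 1. At $z^k$, choose*

$$t=\tau\quad\text{if }\|\Phi(z^k)\|>\frac1{k+1},\qquad t=\|\Phi(z^k)\|\quad\text{otherwise}.$$

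*Then the iteration converges Q-quadratically to $z^*$ from every starting point.*

**Proof.** If $z^{k-1}$ lies in a sufficiently small neighborhood $\Omega$ of $z^*$, then

$$\{i:y_i^*>0\}\subset P_k\subset\{i:y_i^*\ge0\}.$$

Put $\mu^*=(y^*)^+$ and $s^k=\lambda^k-\mu^*$. The vector $s^k$ is supported in $P_k$, where $g(x^*)$ vanishes. So (2.2) gives

$$z^k-z^*=\big(-H^{-1}A^{\mathsf T}s^k,\ \ s^k-(I-D_k)Ms^k\big),\qquad\|s^k\|_M^2+t\|s^k\|^2=t\langle s^k,\mu^{k-1}-\mu^*\rangle .$$

By LICQ, $\|s^k\|_M^2\ge\beta\|s^k\|^2$ with a fixed $\beta>0$. Hence

$$\|z^k-z^*\|\le\text{const}\,\|s^k\|,\qquad\|s^k\|\le\frac t{t+\beta}\,\|\mu^{k-1}-\mu^*\|,\tag{5.1}$$

with a constant independent of $t$. Since $\Phi$ is Lipschitz, any such step with $t\le C\|\Phi(z^{k-1})\|$ satisfies $\|z^k-z^*\|=O(\|z^{k-1}-z^*\|^2)$.

(i) We first show that there is a domain of attraction which does not depend on $C$. From $\langle\lambda^k,a^k+b^k\rangle=-\|a^k\|^2$ and $\langle\mu^*,a^k+b^k\rangle\ge0$ we get

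$$\|\mu^k-\mu^*\|^2\le\|s^k\|^2-\|a^k\|^2+\|b^k\|^2 .$$

Lemma 1(i) and $\|M\|\le1$ give $\varphi(\mu^k)-\varphi(\mu^{k-1})\le\frac12\|a^k\|^2-\frac12\|b^k\|^2$. Therefore the function $V(\mu)=\varphi(\mu)-\varphi^*+\frac12\|\mu-\mu^*\|^2$ satisfies, for $z^{k-1}\in\Omega$ and $0<t\le\tau$,

$$V(\mu^k)\le V(\mu^{k-1})-\frac12\Big(1-\frac{\tau^2}{(\tau+\beta)^2}\Big)\|\mu^{k-1}-\mu^*\|^2.\tag{5.2}$$

By (5.1), $\|z^k-z^*\|\le\text{const}\,\sqrt{V(\mu^{k-1})}$. Induction now shows that sequences starting close enough to $z^*$ stay in $\Omega$ for all choices of parameters in $(0,\tau]$. By (5.2) and (5.1), they converge to $z^*$. In view of (2.1), there is $\epsilon>0$ such that this applies as soon as $\|\Phi(z^k)\|<\epsilon$.

Put $C_0=\tau/\epsilon$. As long as $\|\Phi(z^k)\|\ge\epsilon$, rule (4.7) selects $t=\tau$. By Theorem 1(a), this phase is finite. So $z^k\to z^*$, and the rate is quadratic.

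(ii) If $t=\tau$ were chosen by the first alternative for all large $k$, then $\Phi(z^k)\to0$ R-linearly by Theorem 1. This contradicts $\|\Phi(z^k)\|>1/(k+1)$. So the second alternative occurs for arbitrarily large $k$. For such $k$, (2.1) and (5.1) give

$$\|\Phi(z^{k+1})\|\le\text{const}\,\|\Phi(z^k)\|^2\le\frac1{k+2}.$$

Hence the second alternative persists, and the convergence is quadratic. □

## 6 Conclusions

For feasible, strictly convex quadratic programs, a large perturbation of the Newton matrix in the sense of [9] gives global convergence without step size control. The perturbation does not act on multipliers at the moment they become positive, and so the scaling of the constraints matters. Convergence for all parameters beyond a dimension-free bound holds when $\|AH^{-1}A^{\mathsf T}\|\le L<L^*$, and it fails for every $L>L^*$. After scaling this norm to at most one, $t=2$ is always sufficient. Under LICQ, the parameter can then be driven to zero so that the convergence is both global and quadratic.

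Two cases are not decided here: the growth of $t^*(m,L)$ at $L=L^*$, and the validity of Theorem 3(i), with large $\tau$, for $1<\|M\|\le L^*$.
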